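# Zeroth-Order Online Composite Optimization: Convergence Rates and Lower Bounds for Every Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen, Chen and Hero (2018) gave a zeroth-order online ADMM with cumulative regret $O(\sqrt{mT})$ for $m$ variables and $T$ rounds. We replace the dimension in this bound by a Gaussian modulus of the regularizer and the constraints. The new bound needs neither smooth losses nor invertible constraint matrices. For every regularizer, we prove a lower bound that matches it up to a factor $\log\log T$, a constant change in the Lipschitz bound, and additive terms that grow at most logarithmically in $T$. The coefficient of $\sqrt T$ is governed by the Gaussian width of the flat faces of the regularizer. For the lasso, group lasso and nuclear norm on a ball, this coefficient does not depend on $m$, and one proximal step per round attains it.

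## 1 Introduction

In regularized online convex optimization, a learner pays a changing loss plus a fixed penalty. When the penalty is tied to the decision by linear constraints, online ADMM is a standard method (Suzuki, 2013). Liu et al. (2018) extended it to losses that are observed only through two function values per round. Their main theorem bounds the average regret of this method, ZOO-ADMM, by $O(\sqrt{m/T})$. It assumes smooth losses, a Lipschitz regularizer and an invertible constraint matrix.

On a Euclidean ball with no regularizer, the factor $\sqrt m$ is necessary (Duchi et al., 2015), and it is attainable without smoothness (Shamir, 2017). Sharper bounds are known on $\ell_p$ domains (Akhavan et al., 2022). Strongly convex losses admit logarithmic regret (Agarwal et al., 2010), of order $m\log T$ even with high probability (Ye, 2026). In stochastic optimization, logarithmic dependence on $m$ has been obtained by assuming sparse gradients (Wang et al., 2018; Balasubramanian and Ghadimi, 2018) or a solution of small $\ell_1$ norm (Liu and Yang, 2021). Yang and Yuan (2026) show that Gaussian width determines the minimax error of offline linear optimization from fully observed Gaussian samples.

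These results do not determine how a given regularizer changes the price of zeroth-order feedback. Our contributions are as follows.

- We bound the regret by a sum of Gaussian moduli of the regularizer (Theorem 1). This contains the rate of Liu et al. under weaker assumptions and can be much smaller.
- We prove a lower bound in terms of the same modulus, for every regularizer and every number of queries (Theorem 2). The two bounds nearly match (Corollaries 1 and 2).
- We compute the rate for four structured regularizers on a ball of radius $R$. With $L$-Lipschitz losses, penalty weight $\gamma$ and $k=L^2/\gamma^2$, the leading terms in units of $LR$ are as follows.

| Regularizer | Euclidean bound | Minimax order (Sec. 5) |
|---|---|---|
| Lasso, group lasso | $\sqrt{mT}$ | $\sqrt{kT}$ |
| Nuclear norm, $n\times n$ | $n\sqrt T$ | $k\sqrt T$ |
| Fused lasso | $\sqrt{mT}$ | $(km)^{1/4}\sqrt T$, up to $(\log m)^{1/4}$ |

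For the first two rows, a round costs one proximal step, as in ZOO-ADMM. For a general regularizer, our method solves polynomially many offline subproblems per round. It then needs more computation than ZOO-ADMM, but no more function values.

## 2 From the Dimension to a Gaussian Modulus

We consider the online version of

$$
\min_{x\in\mathcal X,\;y\in\mathcal Y}\ \frac1T\sum_{t=1}^T f_t(x)+\phi(y)\qquad\text{subject to}\quad Ax+By=\mathbf c, \tag{1}
$$

where $x\in\mathbb R^m$. Let $\mathcal K$ be the feasible set, and let $(x_0,y_0)$ minimize $\phi(y)$ over $\mathcal K$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B_r$ is the centered ball of radius $r$. The vector $Z$ and the scalar $\xi$ are independent standard Gaussians. The Gaussian width of a set is $w(S)=\mathbb E\sup_{x\in S}\langle Z,x\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

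### 2.1 Background on two-point feedback

In round $t$, the learner plays $(x_t,y_t)\in\mathcal K$, names $2q$ points, and then receives the values of $f_t$ at those points. Two-point feedback is the case $q=1$. The adversary may choose $f_t$ using everything that happened before round $t$. The cumulative regret is

$$
\mathrm{Reg}_T=\sup_{(x^*,y^*)\in\mathcal K}\mathbb E\sum_{t=1}^T\big[f_t(x_t)+\phi(y_t)-f_t(x^*)-\phi(y^*)\big].
$$

If the losses are independent of the learner's randomness, our upper bounds also hold against the best batch solution in hindsight. That is the comparator used by Liu et al.

We use the estimator of Agarwal et al. (2010) and Shamir (2017). With independent uniform unit vectors $e_{t,i}$, it is

$$
\hat g_t=\frac1q\sum_{i=1}^q\frac{m}{2\beta_t}\big(f_t(x_t+\beta_te_{t,i})-f_t(x_t-\beta_te_{t,i})\big)e_{t,i}. \tag{2}
$$

### 2.2 Motivation of the modulus

The factor $\sqrt m$ usually enters through $\mathbb E\|\hat g_t\|^2$. This charges for noise in every direction, including directions in which the regularizer keeps the solution fixed. To measure the effect of noise on the optimal value, define

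$$
F(\theta)=\max_{(x,y)\in\mathcal K}\{\langle\theta,x\rangle-\phi(y)\},\qquad
W(\theta,s)=\mathbb EF(\theta+sZ)-F(\theta).
$$

For a set $\Theta$, put $W(\Theta,s)=\sup_{\theta\in\Theta}W(\theta,s)$. We call $W$ the *Gaussian modulus*. For $s\ge0$ it is convex and nondecreasing in $s$, and it vanishes at $0$. Moreover,

$$
W(\theta,s)\le s\,w(\mathcal X),\qquad W(\mathbb R^m,\sqrt n\,s)\le nW(\mathbb R^m,s)\quad(n\in\mathbb N). \tag{3}
$$

The first inequality follows by splitting the maximum. The second follows by adding $n$ independent Gaussian vectors one at a time.

## 3 Algorithm and Convergence Analysis

Assumption A is always in force.

- *Assumption A:* The sets $\mathcal X,\mathcal Y$ are compact and convex, $\mathcal X$ has diameter at most $R$, and $\mathcal K\ne\emptyset$. The function $\phi$ is convex and continuous on $\mathcal Y$. The losses are convex on $\mathcal X+\mathbb B_{\beta_0}$ for a known $\beta_0>0$.
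- *Assumption B:* Every $f_t$ is $L$-Lipschitz.
- *Assumption B′:* $\mathbb EL_t^2\le L^2$, where $L_t$ is the Lipschitz constant of $f_t$ on $x_t+\mathbb B_{\beta_t}$.

Assumption B implies B′. For independent observations, Assumptions B and C of Liu et al. also imply B′, with $L=L_1+\beta_0L_g$ in their notation.

Algorithm 1 combines regularized dual averaging (Xiao, 2010) with Gaussian smoothing of the leader (Abernethy et al., 2014). The smoothed leader is sampled as in Hazan and Minasyan (2020).

> **Algorithm 1: Smoothed dual averaging for (1)**
>
> Input: $s,\delta\ge0$, not both zero; integers $t_0\ge0$ and $q,N_t\ge1$. Set $\beta_t=\min\{\beta_0,R/t^2\}$.
>
> For $t\le t_0$, play $(x_0,y_0)$ and set $\hat g_t=0$. For $t>t_0$:
>
> 1. Set $\theta_t=-t^{-1}\sum_{i<t}\hat g_i$.
> 2. For $N_t$ fresh copies of $Z$, solve
> $$\max_{(x,y)\in\mathcal K}\Big\{\Big\langle\theta_t+\frac{sZ}{\sqrt t},x\Big\rangle-\phi(y)-\frac{\delta}{2\sqrt t}\|x-x_0\|^2\Big\}. \tag{4}$$
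> 3. Play the average $(x_t,y_t)$ of these solutions, and compute $\hat g_t$ by (2).

Every played pair satisfies the constraints exactly. Problem (4) uses no loss values, and we assume that it is solved exactly. The finite-difference and sampling errors contribute

$$
\mathcal E_T=LR\Big(2+\sum_{t\le T}N_t^{-1/2}\Big).
$$

This is $O(LR)$ for $N_t=t^3$ and $O(LR\sqrt T)$ for $N_t=t$. When $s=0$, a single solve suffices and we set $\mathcal E_T=2LR$.

For a norm $\nu$ on $\mathbb R^m$, define

$$
\Theta_\nu=\mathbb B_L+\{\nu\le1\},\qquad \Lambda=1+L^2\max_{\|v\|=1}\nu(v)^2,\qquad t_\nu=(L\,\mathbb E\nu(Z))^2+\Lambda\log(2m).
$$

**Theorem 1.** *Fix $\kappa\in(0,1]$. Run Algorithm 1 with $q=1$, $s=\kappa L/2$ and $\delta=0$. There is a constant $C_\kappa$, depending only on $\kappa$, such that the following hold.*

*(a) Under Assumption B′, with $t_0=0$,*

$$
\mathrm{Reg}_T\le C_\kappa\sum_{t=1}^TW\Big(\mathbb R^m,\frac{\kappa L}{\sqrt t}\Big)+\mathcal E_T.
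$$

*(b) Under Assumption B, for every norm $\nu$ and every $t_0\ge C_\kappa t_\nu$,*

$$
\mathrm{Reg}_T\le C_\kappa\sum_{t=1}^TW\Big(\Theta_\nu,\frac{\kappa L}{\sqrt{\max\{t,t_0\}}}\Big)+C_\kappa LRt_0+\mathcal E_T.
$$

**Proof:** See Sec. 7.2. ∎

By (3), part (a) with $\kappa=1$ gives $CL\,w(\mathcal X)\sqrt T+\mathcal E_T$. Since $w(\mathcal X)\le R\sqrt m$, this contains the rate of Liu et al. Part (b) restricts the modulus to a neighborhood of the slopes that the losses can produce. This restriction is what removes the dimension in Sec. 5.

Let $\mathfrak R_T^q(L)$ be the minimax regret under Assumption B, over all randomized learners with $2q$ queries per round. Write $\mathfrak R_T=\mathfrak R_T^1$. For a subspace $E$, let $W^E$ be the modulus with $Z$ standard Gaussian on $E$.

**Theorem 2.** *There is an absolute constant $\kappa_0\in(0,1]$ with the following property. For every instance of (1), every $\theta\in\mathbb B_{L/2}$, every subspace $E$ of dimension $d\ge1$, and every integer $t$ with $C(d+\log T)\le t\le T$,*

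$$
\mathfrak R_T^q(L)\ge\frac{t}{128}\log\Big(\frac{eT}{t}\Big)\,W^E\Big(\theta,\frac{\kappa_0L}{\sqrt{qt}}\Big)-\frac{CLRd^2}{\sqrt t}.
$$

*The bound holds with linear losses and unrestricted query locations.*

**Proof:** See Sec. 7.3. ∎

The main obstacle is that a learner can concentrate its queries on the directions that currently matter. Our adversary responds by matching its noise covariance to the posterior average of a smoothed Hessian of $F$.

**Corollary 1.** *Under Assumption B, run the method of Theorem 1 with $\kappa=\kappa_0$, $N_t=t^3$ and $t_0=\lceil C(m+\log T)\rceil$. For every instance of (1),*

$$
\mathrm{Reg}_T\le C\log\log(16T)\,\big[\mathfrak R_T(4L)+LRm^{3/2}\big]+CLR\log T.
$$

**Proof:** See Sec. 7.4. ∎

The set $\partial F(\theta)$ consists of the $x$-components of the maximizers defining $F(\theta)$. It is the flat face of slope $\theta$ of the constrained regularizer. Put

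$$
w_r=\sup_{\|\theta\|\le r}w(\partial F(\theta)).
$$

**Corollary 2.** *For every instance of (1),*

$$
cL\,w_{L/2}\le\liminf_{T\to\infty}\frac{\mathfrak R_T(L)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathfrak R_T(L)}{\sqrt T}\le CL\,w_L.
$$

**Proof:** See Sec. 7.4. ∎

## 4 Convergence for Special Cases

For i.i.d. losses, convexity shows that the running average of the played pairs is feasible and has expected optimization error at most $\mathrm{Reg}_T/T$. Thus all our upper bounds apply to stochastic optimization. We next consider curvature and minibatches.

**Corollary 3.** *Suppose Assumption B′ holds and $\nabla F$ is $\alpha$-Hölder with constant $H$, where $0<\alpha\le1$. The method of Theorem 1(a) with $\kappa=1$ satisfies*

$$
\mathrm{Reg}_T\le CH\sum_{t=1}^T(mL^2/t)^{(1+\alpha)/2}+\mathcal E_T.
$$

*For $\sigma$-strongly convex losses and any regularizer, regret $Cm(L+\sigma R)^2\sigma^{-1}\log(eT)$ is attainable.*

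**Proof:** See Sec. 7.4. ∎

The second statement recovers the known $m\log T$ rate.

**Corollary 4.** *Under Assumption B, use minibatch size $q$, with $s=\kappa L/(2\sqrt q)$ and $\delta=L/R$. Then Theorem 1(b) holds with the second argument of $W$ divided by $\sqrt q$, and with an additional term $C_\kappa LR\sqrt T$.*

**Proof:** See Sec. 7.4. ∎

As in Corollary 2, the resulting coefficient of $\sqrt T$ is $O(Lw_L/\sqrt q+LR)$. A batch of size about $1+(w_L/R)^2$ therefore suffices asymptotically for the first-order rate $LR\sqrt T$. The bound of Liu et al. requires a batch of size about $m$.

## 5 Applications

In this section, $\mathcal X=\mathbb B_R$ and Assumption B holds. The diameter $2R$ affects only constants. The penalty weight is $\gamma$, and we assume $k=L^2/\gamma^2\ge4$.

### 5.1 Sparse, group-sparse and low-rank models

Take the constraint $x=y$, with $\mathcal Y=\mathcal X$ and $\phi=\gamma\|\cdot\|_\diamond$ for a norm $\|\cdot\|_\diamond$. Let $P$ be the proximal map of $\phi$ on $\mathbb R^m$. For $s=0$, the solution of (4) is

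$$
x_t=y_t=\min\Big\{\frac{\sqrt t}{\delta},\frac{R}{\|P(\theta_t)\|}\Big\}P(\theta_t). \tag{5}
$$

**Theorem 3.** *Use $q=1$ and update (5), with $\delta,t_0$ as specified in Sec. 7.5.*

*(a) For the group lasso norm of a partition into groups of size at most $p$,*

$$
\mathrm{Reg}_T\le CLR\big(\sqrt{kT}+k\log(2m)+k(p-1)\log(eT)\big).
$$

*The lasso is the case $p=1$. If there are at least $k/4$ groups and $T\ge Ck^{3/2}$, then $\mathfrak R_T(L)\ge cLR\sqrt{kT}$.*

*(b) For the nuclear norm on $n\times n$ matrices,*

$$
\mathrm{Reg}_T\le CLR\big(k\sqrt T+kn\log(eT)\big).
$$

*If $n\ge k/4$ and $T\ge Ck^3$, then $\mathfrak R_T(L)\ge cLRk\sqrt T$.*

**Proof:** See Sec. 7.5. ∎

No sparsity or rank condition is imposed on the gradients or the comparator. One could instead combine non-Euclidean mirror descent with the a priori bound $\|x^*\|_\diamond\le\sqrt kR$. The usual analysis then pays for the dual norm of $\hat g_t$. This leaves a factor $\sqrt{\log m}$ in the leading term for the lasso, and a factor $\sqrt n$ for the nuclear norm.

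### 5.2 Fused lasso

Take $y=Ax$ with $(Ax)_i=x_{i+1}-x_i$, $\mathcal Y=\mathbb B_{2R}\subset\mathbb R^{m-1}$ and $\phi=\gamma\|\cdot\|_1$.

**Corollary 5.** *If $k\le m$ and $km\ge128$, then the lower and upper limits of $\mathfrak R_T(L)/(LR\sqrt T)$ lie between $c(km)^{1/4}$ and $C(km\log(2m))^{1/4}$.*

**Proof:** See Sec. 7.6. ∎

## 6 Conclusion

The Gaussian modulus replaces the dimension in the regret of zeroth-order composite optimization, and it also gives a lower bound for every regularizer. Three questions remain. The general comparison loses a factor $\log\log T$ and a constant in the radius of slopes, and we do not know how much of this loss is necessary. The lower bound uses an adversary that sees earlier queries, so the oblivious minimax regret could be smaller. Finally, we have not obtained the general bound with a single splitting step per round.

## 7 Supplementary Material

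### 7.1 Key Lemmas

We use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). If $\Gamma$ is a locally Lipschitz map between finite-dimensional spaces, $\Gamma(Z)$ is integrable, $\Psi$ is convex, and $Z'$ is an independent copy of $Z$, then

$$
\mathbb E\Psi(\Gamma(Z)-\mathbb E\Gamma(Z))\le\mathbb E\Psi\big(\tfrac\pi2D\Gamma(Z)Z'\big). \tag{6}
$$

We also use Gaussian concentration, and the fact that $a\mapsto\mathbb E\Psi(aY)$ is nondecreasing on $[0,\infty)$ when $Y$ is centered.

**Lemma 1.** *Condition on the past, on $x_t$ and on $f_t$. Put $\bar g_t=\mathbb E\hat g_t$. Then $\|\bar g_t\|\le L_t$, and for all $x^*\in\mathcal X$,*

$$
f_t(x_t)-f_t(x^*)\le\langle\bar g_t,x_t-x^*\rangle+\beta_tL_t.
$$

*If $q=1$, then for every convex Lipschitz $\Psi$,*

$$
\mathbb E\Psi(\hat g_t-\bar g_t)\le\mathbb E\Psi(7L_t\xi Z). \tag{7}
$$

**Proof.** The divergence theorem gives $\bar g_t=\mathbb E\nabla f_t(x_t+\beta_tv)$, with $v$ uniform in $\mathbb B_1$ (Flaxman et al., 2005). This bounds $\|\bar g_t\|$. For the second claim, average the subgradient inequality at $x_t+\beta_tv$ and use $\mathbb Ef_t(x_t+\beta_tv)\ge f_t(x_t)$.

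For a unit vector $e$, let $h(e)=[f_t(x_t+\beta_te)-f_t(x_t-\beta_te)]/(2\beta_t)$. This function is odd, $L_t$-Lipschitz, and bounded by $L_t$. Extend it by $h(re)=rh(e)$. For $0\le r\le r'$,

$$
|h(re)-h(r'e')|\le L_t(r'-r)+L_tr\|e-e'\|\le\sqrt2L_t\|re-r'e'\|.
$$

Put $\Gamma(z)=h(z)z$. Then $\mathbb E[\Gamma(Z)\mid Z/\|Z\|=e]=mh(e)e$, which is the estimator. Jensen's inequality, (6) and convexity give

$$
\mathbb E\Psi(\hat g_t-\bar g_t)\le\tfrac12\mathbb E\Psi(\pi h(Z)Z')+\tfrac12\mathbb E\Psi(\pi\langle\nabla h(Z),Z'\rangle Z).
$$

Conditioning on $Z$ bounds the second expectation by $\mathbb E\Psi(\sqrt2\pi L_t\xi Z)$. In the first, condition on $Z'$ and apply (6) to the centered scalar $h(Z)$. This bounds it by $\mathbb E\Psi(\pi^2L_t\xi Z/\sqrt2)$. Both constants are below $7$. ∎

By Jensen's inequality, (7) also holds for $q>1$.

**Lemma 2.** *Under Assumption B, for $t\ge Ct_\nu$,*

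$$
\Pr(\theta_t\notin\Theta_\nu)+\Pr\big(\nu(14L\xi Z/t)>1\big)\le Ce^{-ct/\Lambda}.
$$

**Proof.** Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^t$, and put

$$
I=\mathbb E\big(\nu(14L\chi Z/t)-\tfrac12\big)_+.
$$

The second probability is at most $2I$. For the first, note that $-t^{-1}\sum_{i<t}\bar g_i\in\mathbb B_L$, where $\bar g_i=0$ for $i\le t_0$. Apply (7) to the terms of $\sum_{i<t}(\hat g_i-\bar g_i)$ one at a time, starting from the last. Since $\sum_{i\le t}\xi_iZ_i$ has the law of $\chi Z$, the first probability is also at most $2I$.

We may assume $28L\,\mathbb E\nu(Z)/\sqrt t\le1/4$ and $t\ge\Lambda$. Gaussian concentration for $\nu(Z)$ bounds the contribution of $\{\chi\le2\sqrt t\}$ to $I$ by $Ce^{-ct/\Lambda}$. By Cauchy–Schwarz, the rest is at most $\Pr(\chi>2\sqrt t)^{1/2}\le e^{-t/4}$. ∎

### 7.2 Proof of Theorem 1

The first two steps allow general $s,\delta,q$. If $T\le t_0$, the regret is at most $LRt_0$, so assume $T>t_0$.

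**Step 1: a potential inequality.** Put $s_t=s/\sqrt t$ and define

$$
\tilde F_t(\theta)=\max_{\mathcal K}\Big\{\langle\theta,x\rangle-\phi(y)-\frac{\delta\|x-x_0\|^2}{2\sqrt t}\Big\},\qquad F_t(\theta)=\mathbb E_Z\tilde F_t(\theta+s_tZ).
$$

Let $(x(Z),y(Z))$ solve (4). The function $F_t$ is convex and differentiable, and $\bar x_t:=\mathbb E_Zx(Z)=\nabla F_t(\theta_t)$. Define

$$
D_t(v)=F_t(\theta_t+v)-F_t(\theta_t)-\langle\bar x_t,v\rangle,\qquad \psi_t(a)=\mathbb E_Z\tilde F_t(\theta_t+aZ).
$$

Then $D_t$ is convex and nonnegative. Since $0\le F-\tilde F_t\le\delta R^2/(2\sqrt t)$,

$$
0\le V_t:=\psi_t(2s_t)-\psi_t(0)\le W(\theta_t,2s_t)+\frac{\delta R^2}{2\sqrt t}. \tag{8}
$$

Let $S_t=-\sum_{i\le t}\hat g_i$ and $U_t(S)=tF_t(S/t)$, with $U_0(0)=0$. By definition,

$$
U_t(S_t)-U_t(S_{t-1})=-\langle\hat g_t,\bar x_t\rangle+tD_t(-\hat g_t/t).
$$

Using $(x(Z),y(Z))$ as a candidate in the maximum defining $U_{t-1}(S_{t-1})$ gives

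$$
U_t(S_{t-1})-U_{t-1}(S_{t-1})\le-\mathbb E_Z\phi(y(Z))+s(\sqrt t-\sqrt{t-1})\,\mathbb E_Z\langle Z,x(Z)\rangle.
$$

The last term is at most $V_t$. Indeed, $s(\sqrt t-\sqrt{t-1})\le s_t$, and the subgradient inequality gives $s_t\mathbb E_Z\langle Z,x(Z)\rangle\le\psi_t(2s_t)-\psi_t(s_t)$.

At the endpoints,

$$
U_T(S_T)\ge\langle S_T,x^*\rangle-T\phi(y^*)-\tfrac12\delta R^2\sqrt T,\qquad U_{t_0}(0)\le-t_0\phi(y_0)+t_0W(0,s_{t_0}).
$$

Terms multiplied by $t_0$ are zero when $t_0=0$.

Now sum over $t>t_0$, take expectations and use Lemma 1. We have $\mathbb E\langle\hat g_t-\bar g_t,\bar x_t-x^*\rangle=0$. This remains true for a hindsight comparator when the losses are independent of the algorithm's randomness. Convexity gives $\mathbb E\phi(y_t)\le\mathbb E\phi(y(Z))$, and Cauchy–Schwarz gives $\mathbb E\langle\bar g_t,x_t-\bar x_t\rangle\le LR/\sqrt{N_t}$. Therefore

$$
\mathrm{Reg}_T\le t_0\big(LR+W(0,s_{t_0})\big)+\tfrac12\delta R^2\sqrt T+\sum_{t=t_0+1}^T\mathbb E\big[V_t+tD_t(-\hat g_t/t)\big]+\mathcal E_T. \tag{9}
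$$

**Step 2: reduction to Gaussian increments.** Let $\mathbb E_t$ be the conditional expectation of Lemma 1. Put

$$
d_t(a)=\mathbb E_ZD_t(aZ)=\psi_t\big(\sqrt{s_t^2+a^2}\big)-\psi_t(s_t).
$$

By convexity,

$$
D_t(-\hat g_t/t)\le\tfrac12D_t\big(2(\bar g_t-\hat g_t)/t\big)+\tfrac12D_t(-2\bar g_t/t). \tag{10}
$$

By (7), the first term has conditional mean at most $\frac12\mathbb E_\xi d_t(14L_t|\xi|/t)$.

For fixed $v\neq0$, the conditional mean of $\sqrt{\pi/2}\,\|v\|Z$ given the sign of $\langle Z,v\rangle$ is $\pm v$. Hence

$$
\tfrac12D_t(v)\le\tfrac12\big(D_t(v)+D_t(-v)\big)\le d_t\big(\sqrt{\pi/2}\,\|v\|\big).
$$

The second term of (10) is thus at most $d_t(3L_t/t)$. Since $d_t$ is nondecreasing and $\Pr(14|\xi|\ge3)\ge2/3$,

$$
\mathbb E_tD_t(-\hat g_t/t)\le2\,\mathbb E_\xi d_t(14L_t|\xi|/t). \tag{11}
$$

When $s>0$ and $a^2\le3s_t^2$, convexity of $\psi_t$ on $[s_t,2s_t]$ gives

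$$
d_t(a)\le\frac{\sqrt{s_t^2+a^2}-s_t}{s_t}V_t\le\frac{a^2}{2s_t^2}V_t. \tag{12}
$$

**Step 3: part (a).** Here $V_t=W(\theta_t,2s_t)$. For $a^2>3s_t^2$, inequality (3) gives

$$
d_t(a)\le W(\mathbb R^m,a)\le\Big\lceil\frac{a^2}{4s_t^2}\Big\rceil W(\mathbb R^m,2s_t)\le\frac{a^2}{2s_t^2}W(\mathbb R^m,2s_t).
$$

By (12), the final bound holds for all $a$. Using (11) and $\mathbb EL_t^2\le L^2$, we bound each summand of (9) by $C\kappa^{-2}W(\mathbb R^m,\kappa L/\sqrt t)$.

**Step 4: part (b).** The argument for (3) gives $V_t\le2s_tR\sqrt m$ and $d_t(a)\le aR\sqrt m$. Consequently,

$$
d_t(a)\le\frac{a^2}{2s_t^2}V_t+aR\sqrt m\,\mathbf 1\{a^2>3s_t^2\}. \tag{13}
$$

For $a=14L|\xi|/t$, the indicator requires $\xi^2>c\kappa^2t$. By (11), (13) and Lemma 2, each summand of (9) is at most

$$
C_\kappa\big[W(\Theta_\nu,2s_t)+LR\sqrt m\,e^{-c\kappa^2t/\Lambda}\big].
$$

For $t_0\ge C_\kappa t_\nu$, the exponential terms sum to at most $C_\kappa LR\Lambda\le C_\kappa LRt_0$. Finally, $W(0,s_{t_0})\le W(\Theta_\nu,\kappa L/\sqrt{t_0})$. ∎

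### 7.3 Proof of Theorem 2

The next lemma limits what adaptive measurements reveal about a Gaussian vector, as measured by a given convex function. Its integration by parts is the one behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 3.** *There is an absolute $c_0\in(0,1]$ such that the following holds. Let $G$ be convex and $R$-Lipschitz on $\mathbb R^d$. Let $n\ge d$, $\tau=c_0L^2/(qn)$ and $\omega\sim N(0,\tau I)$. In round $i\le n$, a learner names $2q$ vectors and observes their inner products with $\omega+\zeta_i$. Let $\mathcal F_i$ be generated by its random seed and the first $i$ rounds of answers.*

*The law of $\zeta_i$ can be chosen as a function of earlier queries and answers, centered and supported in $\mathbb B_{L/4}$, so that for $0\le i\le n$,*

$$
\mathbb EG\big(\mathbb E[\omega\mid\mathcal F_i]\big)\le\mathbb EG\big(\sqrt{\tau/8}\,Z\big)+CLRd^2n^{-3/2}.
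$$

**Proof.** *Two analytic bounds.* Put $G_v(x)=\mathbb EG(x+\sqrt vZ)$ and $H_v=\nabla^2G_v$. Then $0\preceq H_v\preceq Rv^{-1/2}I$.

The matrix $H_v$ is the convolution of the positive semidefinite measure $\nabla^2G$ with the $N(0,vI)$ density. For $v\le u\le v(1+1/d)$, the $N(0,uI)$ density is pointwise at least half of this density. Thus $H_u\succeq H_v/2$, and the heat equation gives

$$
G_{v+h}\ge G_v+\tfrac h4\operatorname{tr}H_v\qquad(0\le h\le v/d). \tag{14}
$$

Next, $H_v(x+z)=\mathbb EH_{v/2}(x+Y)$ with $Y\sim N(z,\frac v2I)$. The log-likelihood ratio of this law to $N(0,\frac v2I)$, evaluated at $Y$, has law $N(r^2/2,r^2)$ with $r^2=2\|z\|^2/v$. It exceeds $1$ with probability at most $4r^2$. Splitting on this event gives

$$
H_v(x+z)\preceq eH_v(x)+CRv^{-3/2}\|z\|^2I.
$$

Taylor's formula now yields

$$
G_v(x+z)\le G_v(x)+\langle\nabla G_v(x),z\rangle+\tfrac e2z^\top H_v(x)z+CRv^{-3/2}\|z\|^4. \tag{15}
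$$

*The noise and its score.* Let $\varepsilon\in\mathbb R^d$ have independent coordinates with density proportional to $(1-u^2)_+^4$. Its negative log-density gradient $\varrho$ has coordinates $8\varepsilon_j/(1-\varepsilon_j^2)$. These are independent and centered, with finite fourth moments.

Given a positive definite $\Sigma_i$ of trace $L^2/16$, choose $M$ with $MM^\top=\Sigma_i$ and $M^\top M$ diagonal. Set $\zeta_i=M\varepsilon$, using a fresh $\varepsilon$. Then $\|\zeta_i\|\le L/4$.

Let the columns of $Q$ be an orthonormal basis for the span of the vectors $M^\top z$, where $z$ ranges over the current queries. The answers are equivalent to $Y_i=Q^\top(M^{-1}\omega+\varepsilon)$. The density $p_Q$ of $Q^\top\varepsilon$ is $C^1$ and compactly supported. The gradient in $\omega$ of $\log p_Q(Y_i-Q^\top M^{-1}\omega)$ is

$$
u_i=M^{-\top}Qa_i,\qquad a_i=-\nabla\log p_Q(Q^\top\varepsilon)=\mathbb E[Q^\top\varrho\mid Q^\top\varepsilon].
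$$

If the span is trivial, take $u_i=0$. Given $\mathcal F_{i-1}$, the vector $u_i$ is centered and independent of $\omega$. Since $Q$ has at most $2q$ columns, conditionally on $\mathcal F_{i-1}$ we have

$$
u_i^\top\Sigma_iu_i=\|a_i\|^2,\qquad\mathbb E\|a_i\|^2\le Cq,\qquad\mathbb E\|a_i\|^4\le Cq^2. \tag{16}
$$

Let $\mathcal L_i(\omega)$ be the product of the first $i$ likelihood factors. The posterior density is proportional to $e^{-\|\omega\|^2/(2\tau)}\mathcal L_i(\omega)$, so it depends only on the queries and answers. Put

$$
X_i=\tau(u_1+\dots+u_i)=\tau\nabla\log\mathcal L_i(\omega).
$$

The nonnegative $C^1$ function $\mathcal L_i$ has zero gradient wherever it vanishes. Gaussian integration by parts therefore gives

$$
\mathbb E[\omega\mid\mathcal F_i]=\mathbb E[X_i\mid\mathcal F_i]. \tag{17}
$$

*The choice of $\Sigma_i$.* Put $h=\tau/(16n)$ and $v_i=\tau/8-ih$. Then $v_i\ge\tau/16$ and $h\le v_i/d$. Define

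$$
\bar H_i=\mathbb E[H_{v_i}(X_{i-1})\mid\mathcal F_{i-1}],\qquad
\Sigma_i=\frac{L^2}{32}\Big(\frac{\bar H_i}{\operatorname{tr}\bar H_i}+\frac Id\Big).
$$

If $\bar H_i=0$, replace the first fraction by $I/d$. Conditional independence and (16) give

$$
\mathbb E[u_i^\top H_{v_i}(X_{i-1})u_i\mid\mathcal F_{i-1}]\le\frac{Cq}{L^2}\operatorname{tr}\bar H_i,\qquad\mathbb E\|u_i\|^4\le\frac{Cd^2q^2}{L^4}.
$$

Apply (15) with $x=X_{i-1}$ and $z=\tau u_i$. The linear term has mean zero. The quadratic term has mean at most $Cc_0h\,\mathbb E\operatorname{tr}\bar H_i$, and we choose $c_0$ so that $Cc_0\le1/4$. Then (14) gives

$$
\mathbb EG_{v_i}(X_i)\le\mathbb EG_{v_{i-1}}(X_{i-1})+CR\sqrt\tau\,(d/n)^2.
$$

Sum this inequality, starting from $X_0=0$. Then use $G\le G_{v_i}$, (17) and Jensen's inequality. ∎

The conclusion of Lemma 3 is unchanged by adding an affine function to $G$. It therefore applies to $u\mapsto F(\vartheta+u)$ on $E$, for any $\vartheta$, because $F-\langle\cdot,x_0\rangle$ is $R$-Lipschitz.

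**The adversary.** Fix a learner. Whenever it plays a pair with $\phi(y)>\phi(y_0)+LR$, replace that pair by $(x_0,y_0)$ and keep its queries. This cannot increase its cost for an $L$-Lipschitz loss. It also does not affect the adversary below, which uses only queries and answers.

Let $J=1+\lfloor\log_2(T/t)\rfloor$, $T_0=0$, and $T_j=\lfloor2^{j-J}T\rfloor$ for $1\le j\le J$. Epoch $j$ has length $n_j=T_j-T_{j-1}$. These lengths satisfy

$$
t\le n_1<2t,\qquad n_j\ge t,\qquad n_j\ge T_j/2\ge2^{j-2}t.
$$

Draw independent $\omega_j\sim N(0,\tau_jI_E)$, where $\tau_j=c_0L^2/(qn_j)$. Set

$$
\vartheta_0=\theta,\qquad\vartheta_j=\vartheta_{j-1}+\frac{n_j}{T_j}\omega_j.
$$

In epoch $j$, use the losses $x\mapsto-\langle\vartheta_{j-1}+\omega_j+\zeta_i,x\rangle$. The noise $\zeta_i\in E$ is supplied by Lemma 3 for $G(u)=F(\vartheta_{j-1}+u)$.

**The expected regret.** Put $\Psi(v)=F(\theta)+W^E(\theta,\sqrt v)$ and $b_j=\sum_{i\le j}(n_i/T_i)^2\tau_i$. Then $\vartheta_j\sim N(\theta,b_jI_E)$. Choose as comparator a maximizer in $F(\vartheta_J)$. Since

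$$
\sum_jn_j(\vartheta_{j-1}+\omega_j)=T\vartheta_J
$$

and the noise is centered given all the $\omega_j$, the comparator's expected cost is $-T\Psi(b_J)$.

For a round in epoch $j$, condition on the learner's seed, all earlier epochs including their hidden vectors, and the answers so far. If $\mu$ is the posterior mean of $\omega_j$, the learner's conditional cost is at least $-F(\vartheta_{j-1}+\mu)$. By Lemma 3, the expected regret is at least

$$
\sum_{j=1}^Jn_j\big[\Psi(b_J)-\Psi(b_{j-1}+\tau_j/8)\big]-CLRd^2/\sqrt t. \tag{18}
$$

We have $b_{j-1}+\tau_j/8\le b_J-\tau_j/8$, because $b_j-b_{j-1}\ge\tau_j/4$. Convexity of $W^E(\theta,\cdot)$ bounds each bracket below by

$$
\Big(1-\sqrt{1-\frac{\tau_j}{8b_J}}\Big)W^E(\theta,\sqrt{b_J})\ge\frac{\tau_j}{16b_J}W^E(\theta,\sqrt{b_J}).
$$

Also $c_0L^2/(2qt)\le b_J\le4c_0L^2/(qt)$ and $n_j\tau_j=c_0L^2/q$. With $\kappa_0=\sqrt{c_0/2}$, the sum in (18) is therefore at least

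$$
\frac{Jt}{64}W^E\Big(\theta,\frac{\kappa_0L}{\sqrt{qt}}\Big),\qquad\text{where } J\ge\tfrac12\log(eT/t).
$$

**The Lipschitz constraint.** Let $Y=\sum_j\|\omega_j\|$. Every loss is $(3L/4+Y)$-Lipschitz. We have $\mathbb EY\le CL\sqrt{d/t}\le L/8$, and $Y$ is a $(2L/\sqrt t)$-Lipschitz function of standard Gaussians. Hence the event $\{Y>L/4\}$ contributes at most

$$
TR\,\mathbb E\big[(2L+Y)\mathbf 1\{Y>L/4\}\big]\le CTLRe^{-ct}\le CLR/\sqrt t
$$

to the expected regret of the modified learner.

If the claimed bound is positive, some fixed $(\omega_j)$ with $Y\le L/4$ thus attains it. This choice gives an admissible adversary and a fixed comparator. Otherwise the claim follows from $\mathfrak R_T^q(L)\ge0$. ∎

### 7.4 Proofs of Corollaries 1–4

**Corollary 1.** Take $\nu=\|\cdot\|/L$, so that $\Theta_\nu=\mathbb B_{2L}$ and $t_\nu\le Cm$. The case $T\le t_0$ is immediate. For $t_0\le t\le T$, Theorem 2 with Lipschitz bound $4L$ and $E=\mathbb R^m$ gives

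$$
W\Big(\mathbb B_{2L},\frac{\kappa_0L}{\sqrt t}\Big)\le\frac{C[\mathfrak R_T(4L)+LRm^{3/2}]}{t\log(eT/t)}.
$$

Insert this in Theorem 1(b). Summing over dyadic ranges gives $\sum_{t\le T}1/(t\log(eT/t))\le C\log\log(16T)$. ∎

**Corollary 2.** By the formula for directional derivatives of a convex function, $W(\theta,s)/s$ decreases to $w(\partial F(\theta))$ as $s\downarrow0$. Theorem 2 with $t=T$ gives the lower bound.

For the upper bound, let $\theta_\epsilon$ maximize $W(\cdot,\epsilon)$ on $\mathbb B_{L+\epsilon}$. Suppose $\theta_\epsilon\to\theta\in\mathbb B_L$ along a sequence $\epsilon\downarrow0$. Monotonicity and continuity give $\limsup W(\theta_\epsilon,\epsilon)/\epsilon\le W(\theta,s)/s$ for every $s>0$. By compactness, for each $\eta>0$ there is therefore an $\epsilon>0$ such that

$$
W(\mathbb B_{L+\epsilon},s)\le(w_L+\eta)s\qquad(0\le s\le\epsilon).
$$

Apply Theorem 1(b) with $\kappa=1$, $\nu=\|\cdot\|/\epsilon$ and $N_t=t^3$. Let $T\to\infty$ and then $\eta\to0$. ∎

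**Corollary 3.** Hölder continuity gives $W(\mathbb R^m,s)\le H\,\mathbb E\|sZ\|^{1+\alpha}\le H(s\sqrt m)^{1+\alpha}$. Apply Theorem 1(a).

For strongly convex losses, append a copy of $x$ to $y$, and move $\frac\sigma2\|x-x_0\|^2$ from each loss into the regularizer. The new losses are convex and satisfy B′ with constant $L+2\sigma R$. The new $F$ has a $(1/\sigma)$-Lipschitz gradient. Take $\alpha=1$ and $N_t=t^3$. ∎

**Corollary 4.** Apply (7) to the $q$ independent summands of (2) in turn. The first term of (10) then has conditional mean at most

$$
\tfrac12\mathbb E\,d_t\Big(\frac{14L\chi}{t\sqrt q}\Big),\qquad\chi^2=\frac1q\sum_{i=1}^q\xi_i^2.
$$

We have $\mathbb E\chi^2=1$ and $\mathbb Ee^{\chi^2/4}\le\sqrt2$. Thus (13) bounds this term as in Step 4, since the increment and $s_t$ are both divided by $\sqrt q$.

The gradient of $F_t$ is $(\sqrt t/\delta)$-Lipschitz. The second term of (10), multiplied by $t$, is therefore at most $L^2/(\delta\sqrt t)$. With $\delta=L/R$, these terms and the $\delta$-terms of (8) and (9) sum to at most $C_\kappa LR\sqrt T$. ∎

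### 7.5 Proof of Theorem 3

Let $\|\cdot\|_*$ be the dual of $\|\cdot\|_\diamond$. Put $\nu=8\|\cdot\|_*/\gamma$ and

$$
\Theta'=\Theta_\nu+\{\nu\le1\}=\mathbb B_L+\{\|v\|_*\le\gamma/4\}.
$$

In both cases $\Lambda=1+64k$. The standard bounds on $\mathbb E\|Z\|_*$ are $\sqrt p+\sqrt{2\log m}$ in (a) and $2\sqrt n$ in (b). They give $t_\nu\le Ck(p+\log(2m))$ and $t_\nu\le Ckn$, respectively.

**The divergence of $P$.** We first show that

$$
\operatorname{div}P(\theta)\le k_1+k_2\|P(\theta)\|\qquad\text{for almost every }\theta\in\Theta', \tag{19}
$$

with $(k_1,k_2)=(2k,(p-1)\sqrt{2k}/\gamma)$ in (a) and $(k_1,k_2)=(256k^2,12n\sqrt k/\gamma)$ in (b).

In (a), at most $L^2/(3\gamma/4)^2\le2k$ groups have norm $r>\gamma$. Each contributes at most $1+(p-1)(1-\gamma/r)\le1+(p-1)(r-\gamma)/\gamma$ to the divergence. The other groups contribute zero. Cauchy–Schwarz gives (19).

In (b), let $\sigma_1>\dots>\sigma_n>0$ be the singular values, none equal to $\gamma$, and put $a_i=(\sigma_i-\gamma)_+$. For square matrices, the divergence formula of Candès et al. (2013) reads

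$$
\operatorname{div}P=\sum_i\mathbf 1\{\sigma_i>\gamma\}+\sum_{i<j}\Big(\frac{a_i-a_j}{\sigma_i-\sigma_j}+\frac{a_i+a_j}{\sigma_i+\sigma_j}\Big).
$$

By Weyl's inequality, the number $r$ of singular values above $\gamma/2$ is at most $16k$. Terms involving only these indices total at most $r^2$. Every other pair contributes at most $3a_i/\gamma$. Since $\sum_ia_i\le4\sqrt k\,\|P(\theta)\|$, we obtain (19).

**Upper bounds.** Take $\delta=L\sqrt{k_1}/R$ and $t_0=\lceil Ct_\nu\rceil$. By (5), $\nabla F_t=\alpha(\|P\|)P$, where $\alpha(r)=\min\{\sqrt t/\delta,R/r\}$ is nonincreasing. The function $\|P\|$ is the distance to the dual ball of radius $\gamma$, so its gradient outside that ball is $P/\|P\|$. Hence, almost everywhere,

$$
\Delta F_t\le\alpha(\|P\|)\operatorname{div}P\le\frac{k_1\sqrt t}{\delta}+Rk_2+\frac{m\sqrt t}{\delta}\mathbf 1\{\theta\notin\Theta'\}.
$$

Since $\nabla F_t$ is Lipschitz, the heat equation gives

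$$
d_t(a)=\frac12\int_0^{a^2}\mathbb E_Z\Delta F_t(\theta_t+\sqrt vZ)\,dv.
$$

The argument lies in $\Theta'$ whenever $\theta_t\in\Theta_\nu$ and $\nu(aZ)\le1$. By (11), Lemma 2 and Cauchy–Schwarz,

$$
t\,\mathbb ED_t(-\hat g_t/t)\le\frac{CL^2}{t}\Big(\frac{k_1\sqrt t}{\delta}+Rk_2+\frac{m\sqrt t}{\delta}e^{-ct/\Lambda}\Big).
$$

Here $V_t=0$. Thus (9) gives

$$
\mathrm{Reg}_T\le CLR\big(\sqrt{k_1T}+Lk_2\log(eT)+t_\nu\big),
$$

which proves both upper bounds.

**Lower bounds.** Let $j=\lfloor k/4\rfloor$. In (a), choose $j$ coordinate vectors from distinct groups. Let $E$ be their span and let $\theta$ be $\gamma$ times their sum. In (b), let $E$ be the symmetric matrices supported on the leading $j\times j$ block, and let $\theta$ be $\gamma$ times the identity on that block.

In both cases $\|\theta\|\le L/2$ and $F(\theta)=0$. For $u\in E$ we have $F(\theta+u)\ge R\|u_+\|$, where $u_+$ is the coordinatewise or spectral positive part. By symmetry, $W^E(\theta,s)\ge cRs\sqrt d$ with $d=\dim E$. Theorem 2 with $t=T$ gives $\mathfrak R_T(L)\ge cLR\sqrt{dT}$ once $T\ge Cd^{3/2}$. Finally, $d=j$ in (a) and $d=j(j+1)/2$ in (b). ∎

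### 7.6 Proof of Corollary 5

By Corollary 2, it suffices to bound $w_L$ and $w_{L/2}$.

If $x\in\partial F(\theta)$ and $\|\theta\|\le L$, comparison with $0$ gives $\|Ax\|_1\le\sqrt kR$. Partition the coordinates into $\lceil m/\ell\rceil$ consecutive blocks of length at most $\ell$. Let $\Pi$ be the projection onto vectors that are constant on blocks. The partial sums of $Z-\Pi Z$ vanish at block ends and have variance at most $\ell$. Bound $\langle\Pi Z,x\rangle$ by $R\|\Pi Z\|$, and sum $\langle Z-\Pi Z,x\rangle$ by parts. This gives

$$
w_L\le R\sqrt{\lceil m/\ell\rceil}+R\sqrt{2k\ell\log(2m)}.
$$

If $k\log(2m)\le m$, take $\ell=\lceil\sqrt{m/(k\log(2m))}\rceil$. Otherwise use $w_L\le R\sqrt m$. In both cases $w_L\le CR(km\log(2m))^{1/4}$.

For the lower bound, take $j=\lfloor\sqrt{km/32}\rfloor\ge2$. Partition the coordinates into consecutive blocks $I_1,\dots,I_j$ of length at least $m/(2j)$. Put

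$$
\theta=\gamma\sum_{i=1}^j(-1)^i\,r_i\,\frac{\mathbf 1_{I_i}}{|I_i|},
$$

where $r_1=r_j=1$ and $r_i=2$ otherwise. Then $\|\theta\|^2\le8\gamma^2j^2/m\le L^2/4$.

The partial sums of $\theta$ lie in $[-\gamma,\gamma]$ and end at zero. Hence $\langle\theta,x\rangle\le\gamma\|Ax\|_1$ for all $x$, with equality for $x=\sum_i(-1)^ia_i\mathbf 1_{I_i}$ whenever all $a_i\ge0$. Thus $\partial F(\theta)$ contains the intersection of a $j$-dimensional orthant with $\mathbb B_R$. It follows that $w_{L/2}\ge cR\sqrt j\ge cR(km)^{1/4}$. ∎
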